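\documentclass[12pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage[a4paper,centering,margin=27mm]{geometry}
\usepackage{amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\sfA}{\mathsf{A}}
\newcommand{\sfC}{\mathsf{C}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\nrm}[1]{\langle #1\rangle}

\begin{document}
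\title[Effective equations with coloured noise for adaptive SGD]{Effective equations for adaptive SGD: higher order through coloured noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how accurately a stochastic differential equation can describe RMSprop and Adam as the learning rate tends to zero. Callisti, Romito and Triggiano proposed equations of weak order 2 in two scaling regimes, ballistic and batch-equivalent, assuming low skewness and, in one case, an invertible noise covariance. We construct equations of order 3 in the first regime and of order 2 in the second, with no condition on the skewness or on the rank of the covariance, and we cover all intermediate scalings. The coefficients are modulated by a stationary Ornstein--Uhlenbeck process that evolves on the time scale of one iteration. We also determine the best order available to equations with uniformly smooth coefficients. It is 2 in the ballistic regime and at most 1 in the batch-equivalent regime, where the earlier order-2 statement therefore fails.
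\end{abstract}
\maketitle

\section{Introduction}

Adaptive variants of stochastic gradient descent (SGD), such as RMSprop \cite{TH} and Adam \cite{KB}, divide each coordinate of the update by the root of a running average of squared gradients. Every random sample thus acts twice: linearly on the parameters, and quadratically on the preconditioner.

For small learning rates these algorithms are often studied through a stochastic differential equation (SDE) whose law is close to that of the iterates. The accuracy of such a model is measured by its weak order. Callisti, Romito and Triggiano \cite[Theorem 4.2]{CRT} state that both algorithms admit order-2 models, in which the linear and the quadratic effect of a sample appear as two independent Brownian motions. They treat the ballistic regime, where the batch size is fixed, and the batch-equivalent regime, where it follows the square root scaling rule. They assume that third moments of the noise are negligible and that certain matrix square roots are regular. For batch-equivalent RMSprop they also need an invertible covariance, which excludes over-parametrised models.

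In this paper we remove these three conditions and raise the order. The starting point is that a sample and its square may be uncorrelated but are, in general, dependent. The dependence produces a third cumulant that no SDE with uniformly smooth coefficients can reproduce. It can be reproduced if the driving noise has a memory of the length of an iteration, and we build a noise of this kind for every sampling law.

\subsection{Related work}

Stochastic modified equations for SGD are due to Li, Tai and E \cite{LTE}. Order-1 equations for RMSprop and Adam were obtained by Malladi, Lyu, Panigrahi and Arora \cite{MLPA}, see also \cite{MC}. Nystr\"om \cite{Ny} studies the diffusion limit of a variant of Adam in which the squared gradient is replaced by a deterministic closure. For the scalings considered here, the highest order we know of in the literature is the one stated in \cite{CRT}.

Gess, Kassing and Konarovskyi \cite{GKK} avoid square roots of the covariance by means of stochastic modified flows, which have order 2 for SGD. Perko \cite{Pe} proves order-2 results for time-dependent one-step methods. Our Theorem \ref{t:upper} is an adaptation of the idea of \cite{GKK}, and serves as a benchmark for the other results.

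Obstructions to modified SDEs are known in numerical analysis. Shardlow \cite{Sh} found that the moment conditions for the Euler scheme become overdetermined for multiplicative noise or at higher order, see also \cite{Zy}. Debussche and Faou \cite{DF} reach every order with a modified Kolmogorov equation, which in general is not associated with a stochastic process. Theorem \ref{t:barrier} is an obstruction of the same nature. It concerns the global error and allows auxiliary variables.

Our construction borrows several classical ideas. We write one step through formal vector fields, as in backward error analysis \cite[Chapter IX]{HLW}. We match expectations in a truncated tensor algebra, as in cubature on Wiener space \cite{LV}, where the approximation goes in the opposite direction. We average with correctors \cite{PSV}. That a fast volatility correlated with the driving noise generates a third-order operator is familiar from mathematical finance \cite{FPS}.

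\subsection{Limitations and further developments}

As in \cite{CRT}, the time horizon is finite, the second momentum starts from a positive value, and Adam is observed from a positive time onwards. Our noise has finite rank, which covers finite datasets, and we assume infinitely many derivatives of the individual losses. The equation is fully explicit for Gaussian noise. In general the driving noise may have high dimension, and part of it is obtained by a convexity argument. Within our class of equations the order is optimal in the batch-equivalent regime (Remark \ref{r:optimal}). We do not claim this in the other regimes.

\subsection{Contributions}

The admissible scalings are indexed by $c\in[0,1]$, with $c=0$ ballistic and $c=1$ batch-equivalent. We prove the following.
\begin{enumerate}
\item For noise of arbitrary skewness and covariance rank, RMSprop and Adam have effective equations of order $(3+c)/(1+c)$. This is our main result, Theorem \ref{t:main}.
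\item For Gaussian noise and $c=1$ there is a closed-form equation of order 2, containing no inverse of the covariance (Theorem \ref{t:gauss}).
\item Equations with uniformly smooth coefficients have the sharp orders listed below (Theorems \ref{t:upper} and \ref{t:barrier}). In particular the batch-equivalent half of \cite[Theorem 4.2]{CRT} is false as stated.
\end{enumerate}
\[
\begin{array}{l|ccc}
 & c=0 & c\in[0,1] & c=1\\ \hline
\text{smooth coefficients, arbitrary skewness} & 2 & (2-c)/(1+c) & 1/2\\
\text{smooth coefficients, zero skewness} & 2 & 2/(1+c) & 1\\
\text{coloured noise, arbitrary skewness} & 3 & (3+c)/(1+c) & 2
\end{array}
\]

\subsection{A toy model}\label{s:toy}

Take one parameter, a flat objective, and independent symmetric samples $\zeta_k$ with variance $1$ and $\var(\zeta_k^2)=M>0$. In the batch-equivalent regime, with time step $\tau$, the two momenta of Adam obey
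\[
m_{k+1}=(1-\tau)m_k+\sqrt\tau\,\zeta_k,\qquad u_{k+1}=(1-\tau)u_k+\tau\zeta_k^2 .
\]
Start from $m_0=0$, $u_0=1$. At time $t=k\tau$, independence gives
\begin{equation}\label{e:toy}
\E[m_k^2(u_k-1)]=M\tau^2\sum_{j<k}(1-\tau)^{3j}=\tfrac13M\tau(1-e^{-3t})+O(\tau^2).
\end{equation}
This example satisfies the hypotheses of \cite{CRT} if $\zeta_k$ is Gaussian or bounded. The equations proposed there make $m$ and $u-1$ independent centred Ornstein--Uhlenbeck processes. They give the value $0$ for \eqref{e:toy}, so their error is at least of order $\tau$.

For Gaussian samples, write $\sqrt\tau\zeta_k=W_{(k+1)\tau}-W_{k\tau}$. Then
\[
\tau(\zeta_k^2-1)=2\int_{k\tau}^{(k+1)\tau}(W_t-W_{k\tau})\,dW_t .
\]
We replace $W_t-W_{k\tau}$ by a stationary process $\sqrt\tau\,Y_t$ that does not refer to the grid:
\[
\begin{cases}
dm_t=(1+\frac\tau2)(-m_t\,dt+dW_t),\\
du_t=(1+\frac\tau2)(1-u_t)\,dt+2\sqrt\tau\,Y_t\,dW_t,\\
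dY_t=-4\tau^{-1}Y_t\,dt+2\tau^{-1/2}\,dW_t .
\end{cases}
\]
Since $\E Y_t^2=\frac12$, the noise in $u$ has the correct variance $2\tau$ per unit time. Moreover $\E[m_tY_t]$ relaxes quickly to about $\frac12\sqrt\tau$. By It\^o's formula this feeds $\E[m_t^2(u_t-1)]$ at rate about $2\tau$, in agreement with \eqref{e:toy}. The martingale $\sqrt2\int Y\,dW$ takes the place of the additional Brownian motion of \cite{CRT}.

\section{Preliminaries}

Let $f:\R^d\to\R$ be the objective and $B$ the batch size. We write the gradient estimator at step $k$ as
\[
g_k=\nabla f(\theta_k)+B^{-1/2}G(\theta_k)\zeta_k ,
\]
where $G$ is a $d\times d'$ matrix with columns $G_i$. Denote by $\Gc$ the smooth functions whose derivatives of all orders have polynomial growth. A family is in $\Gc$ \emph{uniformly} if these bounds are common to its members.

\begin{assumption}\label{a:main}
The $\zeta_k$ are independent copies of a centred vector $\zeta=(\zeta^i)$ with identity covariance and finite moments of all orders, whose law does not depend on the learning rate. The functions $\nabla f$ and $G$ are Lipschitz and belong to $\Gc$, and $G$ is bounded.
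\end{assumption}

Mini-batch sampling from finitely many losses $f_j$ has this form. The error is a combination of the $\nabla f_j-\nabla f$ with centred random weights, and a linear change of variables normalises the weights. The covariance $GG^T$ may be singular and may change rank. The assumption is in force throughout.

\begin{definition}[RMSprop and Adam]
With $\odot$ the component-wise product, and scalar functions acting component-wise, \emph{RMSprop} is
\[
\theta_{k+1}=\theta_k-\eta\,g_k\odot(\sqrt{v_k}+\epsilon)^{-1},\qquad v_{k+1}=\beta_2v_k+(1-\beta_2)g_k^{\odot2}.
\]
\emph{Adam} has the same update for $v$, together with
\[
m_{k+1}=\beta_1m_k+(1-\beta_1)g_k,\qquad
\theta_{k+1}=\theta_k-\frac{\eta\,m_{k+1}}{1-\beta_1^{k+1}}\odot\Bigl(\sqrt{\tfrac{v_k}{1-\beta_2^k}}+\epsilon\Bigr)^{-1}.
\]
\end{definition}

These are the conventions of \cite{MLPA,CRT}. Fix $T>0$, and for a time step $\tau$ put $K=\lfloor T/\tau\rfloor$.

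\begin{definition}
A process $(X_t)$ approximates a sequence $(x_k)$ with \emph{weak error} $O(\delta)$, where $\delta=\delta(\eta)$, if for each $\varphi\in\Gc$ there is $C$ such that
\[
\max_{0\le k\le K}|\E\varphi(X_{k\tau})-\E\varphi(x_k)|\le C\delta
\]
for all small $\eta$. If $\delta=\tau^\alpha$, the approximation has \emph{order} $\alpha$.
\end{definition}

\section{Scaling rules: the accuracy of regular equations}\label{s:scaling}

We use the scalings identified in \cite{CRT}. For $c\in[0,1]$ and positive $\lambda_1,\lambda_2,\epsilon_0$, set
\[
\varrho=\eta^c,\quad\tau=\eta\varrho,\quad B=\varrho^2,\quad 1-\beta_i=\lambda_i\tau,\quad\epsilon=\epsilon_0/\varrho,\quad u_k=\varrho^2v_k .
\]
A constant factor in $B$ is absorbed in $G$. For $c>0$, $B$ is to be read as an inverse noise strength. We shall often use that $\eta^2\le\tau\le\eta$.

Both algorithms take the form $x_{k+1}=x_k+F(x_k,\zeta_k)$, with
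\begin{equation}\label{e:F}
F=\tau b+\eta N,\qquad N=\sum_i\sigma_i\zeta^i+\varrho\sum_{i,j}\nu_{ij}(\zeta^i\zeta^j-\delta_{ij}).
\end{equation}
The $u$ components of the vector fields are
\[
b^u=\lambda_2\Bigl(\varrho^2\nabla f^{\odot2}+\sum_iG_i^{\odot2}-u\Bigr),\quad
\sigma_i^u=2\lambda_2\varrho^2\nabla f\odot G_i,\quad \nu_{ij}^u=\lambda_2G_i\odot G_j ,
\]
and the other components of $\nu_{ij}$ vanish. For RMSprop, $x=(\theta,u)$ and
\[
b^\theta=-P\odot\nabla f,\qquad\sigma_i^\theta=-P\odot G_i,\qquad P=(\sqrt u+\epsilon_0)^{-1}.
\]
For Adam we add time to the state, $x=(t,\theta,m,u)$, with $b^t=1$, $\sigma_i^t=0$, and
\begin{gather*}
b^m=\lambda_1(\nabla f-m),\quad\sigma_i^m=\lambda_1G_i,\quad
b^\theta=-P\odot(m+\tau b^m),\quad\sigma_i^\theta=-\tau P\odot\sigma_i^m,\\
P=\gamma_1(t+\tau)^{-1}\bigl(\gamma_2(t)^{-1/2}\sqrt u+\epsilon_0\bigr)^{-1},\qquad\gamma_i(t)=1-(1-\lambda_i\tau)^{t/\tau}.
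\end{gather*}
Adam is started at iteration $\lfloor t_0/\tau\rfloor$ for a fixed $t_0>0$, and we relabel this iteration as $0$. The initial values of $\theta,m,u$ are fixed, the last with positive components. All continuous equations start from $X_0=x_0$.

In the continuous equations the fields $b,\sigma_i,\nu_{ij}$ undergo two technical changes, specified in Section \ref{as:setting}. The square root is smoothed below the range of the iterates, as in \cite{CRT}, and the fields are cut off outside a region that exhausts the space as $\eta\to0$. The theorems compare these equations with the \emph{unmodified} algorithms.

Write $\nabla_VV'=(V\cdot\nabla)V'$. Let $(W^i,B^{ij})$ be a Brownian motion with the covariance of $(\zeta^i,\zeta^i\zeta^j-\delta_{ij})$, and consider
\begin{equation}\label{e:white}
dX_t=\bigl(b-\tfrac\tau2\nabla_bb\bigr)(X_t)\,dt+\frac\eta{\sqrt\tau}\sum_i\sigma_i(X_t)\,dW^i_t+\sqrt\tau\sum_{i,j}\nu_{ij}(X_t)\,dB^{ij}_t .
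\end{equation}
Skewness enters as a correlation between the two Brownian motions, as anticipated in \cite[Remark 1.1]{CRT}.

\begin{theorem}\label{t:upper}
Let $\kappa=\max_{i,j,l}|\E\zeta^i\zeta^j\zeta^l|$. The solution of \eqref{e:white} approximates RMSprop, respectively Adam, with weak error $O(\eta^2+\kappa\eta^3/\tau)$. In particular it has order 2 in the ballistic regime, whatever the skewness.
\end{theorem}

Further corrections of the same type cannot improve these exponents.

\begin{definition}
A family of processes $X$ with $X_0=x_0$ is a \emph{regular model} if $X$ consists of some of the coordinates of the solution of an It\^o SDE of fixed dimension, whose coefficients, as functions of time and space, are in $\Gc$ uniformly in $\eta$, and whose solution has all moments bounded on $[0,T]$ uniformly in $\eta$.
\end{definition}

\begin{theorem}\label{t:barrier}
Let $\xi$ be any coordinate of $G(\theta_0)\zeta$, and suppose that a regular model approximates RMSprop or Adam with order $\alpha$. If $\var(\xi^2)>0$, then $\alpha\le2/(1+c)$. If $\E\xi^3\ne0$, then $\alpha\le(2-c)/(1+c)$.
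\end{theorem}

For the data of Section \ref{s:toy}, the batch-equivalent equations of \cite{CRT} are regular models. Hence they fail to have order 2 for RMSprop as well as for Adam.

\section{Effective continuous equations with coloured noise}

We now let the coefficients depend on the stationary solution of
\begin{equation}\label{e:OU}
dY_t=-\tau^{-1}\sfA Y_t\,dt+\tau^{-1/2}\sfC\,dW_t .
\end{equation}
Here $W$ is a standard Brownian motion, $\sfA$ and $\sfC$ do not depend on $\eta$, and the eigenvalues of $\sfA$ have positive real part. The law $\mu$ of $Y_t$ is a fixed centred Gaussian measure, and $\mu(p)$ denotes the mean of a function $p$.

We begin with the explicit case. Take $c=1$ and $\sfA=4I$, $\sfC=2I$ in dimension $d'$. Let $L=b\cdot\nabla+\frac12\sum_i\sigma_i\sigma_i^T:\nabla^2$, acting component-wise on vector fields, and put
\[
\omega_{ij}=2\nu_{ij}-\nabla_{\sigma_i}\sigma_j,\qquad
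\tilde\sigma_j=-\tfrac12\Bigl(L\sigma_j+\nabla_{\sigma_j}b+\sum_i\nabla_{\sigma_i}\omega_{ij}\Bigr).
\]
With the same $W$ as in \eqref{e:OU}, the equation is
\begin{equation}\label{e:gauss}
dX_t=\bigl(b-\tfrac\tau2Lb\bigr)(X_t)\,dt+\sum_j\Bigl(\sigma_j+\sqrt\tau\sum_iY^i_t\,\omega_{ij}+\tau\tilde\sigma_j\Bigr)(X_t)\,dW^j_t .
\end{equation}

\begin{theorem}\label{t:gauss}
Let $c=1$, and let $\zeta$ have the moments of a standard Gaussian vector up to order five. Then \eqref{e:gauss} is an order-2 approximation of RMSprop, respectively Adam.
\end{theorem}

For general noise we separate the geometry of the algorithm from the law of the samples. Identify a vector field $V$ with the operator $V\cdot\nabla$. In \eqref{e:F}, keep $b$ and $N$ fixed and regard their prefactors $\tau,\eta$ as independent formal variables. Taylor expansion of $\varphi\mapsto\varphi(\cdot+F)$ gives a formal series $\Phi$ of differential operators. By Lemma \ref{l:split} there are unique formal vector fields $V$ and $Z$, without constant term, such that
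\begin{equation}\label{e:split}
\Phi=e^{V/2}e^Ze^{V/2},\qquad V\text{ is deterministic},\qquad\E Z=0 .
\end{equation}
Truncate both after total degree five in $(\tau,\eta)$. Then $Z$ is a polynomial in $\zeta$ of degree at most ten. Let $\chi_1,\dots,\chi_n$ be an $L^2$-orthonormal basis of the centred polynomials in $\zeta$ of degree at most ten, and define the fields $U_0,\dots,U_n$ by
\begin{equation}\label{e:U}
V=\tau U_0,\qquad Z=\eta\sum_{i=1}^n\chi_iU_i .
\end{equation}
They are polynomials in $b,\sigma_i,\nu_{ij}$ and their derivatives.

\begin{definition}
A \emph{driver} consists of matrices $\sfA,\sfC$ as in \eqref{e:OU} and two matrix-valued polynomials: $h(y)$, with $n$ rows and one column for each component of $W$, and an antisymmetric $n\times n$ matrix $a(y)$ with $\mu(a)=0$. We set $q=\frac12hh^T+a$.
\end{definition}

With a driver we associate the equation
\begin{equation}\label{e:main}
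dX_t=\Bigl(U_0+\frac{\eta^2}\tau\sum_{i,j=1}^nq_{ij}(Y_t)\nabla_{U_i}U_j\Bigr)(X_t)\,dt
+\frac\eta{\sqrt\tau}\sum_{i=1}^nU_i(X_t)\bigl(h(Y_t)\,dW_t\bigr)_i .
\end{equation}

\begin{theorem}[Main theorem]\label{t:main}
There is a driver, depending only on the law of $\zeta$, with the following property. For all $f,G$ as in Assumption \ref{a:main} and every $c\in[0,1]$, the solution of \eqref{e:main} approximates RMSprop, respectively Adam, with weak error
\[
O(\tau\eta^2)=O\bigl(\tau^{(3+c)/(1+c)}\bigr).
\]
The order is 3 in the ballistic regime and 2 in the batch-equivalent regime.
\end{theorem}

Any recursion can be interpolated exactly by a process that keeps track of the grid and stores the last iterate. The pair $(X,Y)$ does neither. It is a Markov diffusion, and $Y$ is stationary, mixing and the same for all losses. The estimate nevertheless holds at every grid point, with no initial layer.

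\begin{remark}\label{r:optimal}
For $c=1$ the bound cannot be improved to $o(\tau^2)$ by another choice of driver. Take Adam with $d=1$, $f=0$, $G=\lambda_1=1$ and $\zeta=\pm1$. The solution of \eqref{e:main} satisfies $m_\tau-m_0=\eta M_1+O(\eta^2)$ in every $L^p$, where $M_s=\tau^{-1/2}\int_0^{s\tau}h(Y)\,dW$ is a continuous martingale with stationary increments and a fixed law. An error $o(\eta^4)$ for the second and fourth power of $m-m_0$ would give $\E M_1^2=\E M_1^4=1$, so $M_1=\pm1$. The continuous process $M_{s+1}-M_s$ would then be constant. This gives $\E M_2^2=4$, whereas the martingale property gives $2$.
\end{remark}

\section{Appendix}

\subsection{Setting of the problem}\label{as:setting}

Throughout, $\eta$ is small and constants do not depend on it. The symbol $O(\tau^\infty)$ means $O(\tau^p)$ for every $p$.

For $k\le K$ the components of $u_k$ are at least $u_*=e^{-2\lambda_2T}\min_iu_0^i$. In $P$ we replace the square root by a smooth positive function that agrees with it on $[u_*,\infty)$ and is constant on $(-\infty,0]$. For Adam we also modify $P$ for $t<t_0/2$, so that it is defined for all $t$ and is bounded with all its derivatives, uniformly in $\eta$. This leaves the iterates unchanged. Test functions do not depend on the coordinate $t$, and all bounds below are uniform in it.

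Let $z=\theta$ for RMSprop and $z=(\theta,m)$ for Adam, and put
\[
\nrm x=(1+|z|^4+|u|^2)^{1/4},\qquad R=\log(1/\tau),\qquad w(x)=\nrm x\,e^{\nrm x\wedge2R}.
\]
The derivatives of $\nrm x$ are bounded, and $|\nabla_u\nrm x|\le1/\nrm x$. Fix a smooth $\psi$ with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. We multiply all components of $b,\sigma_i,\nu_{ij}$, except $b^t$, by $\psi(\nrm x/R)$, and keep the same symbols. The resulting fields are in $\Gc$ uniformly. Since $|b^z|\le C\nrm x$, $|b^u|\le C\nrm x^2$ and $\sqrt\tau R^2\le C$, the formulas of Section \ref{s:scaling} give
\begin{equation}\label{e:bounds}
\begin{gathered}
|b\cdot\nabla\nrm x|+|\nabla b|\le C(\nrm x\wedge2R),\\
\tau|b|+\eta(|\sigma_i|+|\nabla\sigma_i|)+\tau(|\nu_{ij}|+|\nabla\nu_{ij}|)\le C\sqrt\tau .
\end{gathered}
\end{equation}
Let $\Pi\varphi(x)=\E\varphi(x+F(x,\zeta))$ be the transition operator of the chain with cut-off.

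A family of smooth functions of $x$ is \emph{moderate} if for each $j$ its derivatives of order $j$ are bounded by $C_jw^{C_j}$. A family of polynomials in $y$ is moderate if the degrees are bounded and the coefficients are moderate. An operator is $O(\delta)$ if, after division by $\delta$, it maps moderate families to moderate families. We write $\nabla^j(V_1,\dots,V_j)$ for the operator $\varphi\mapsto\nabla^j\varphi(V_1,\dots,V_j)$.

\begin{lemma}\label{l:chain}
The unmodified iterates $x_k$, $k\le K$, have uniformly bounded moments of all orders. For $\varphi\in\Gc$ the family $(\Pi^k\varphi)_{k\le K}$ is moderate, and $\E\varphi(x_k)=\Pi^k\varphi(x_0)+O(\tau^\infty)$. Moreover
\begin{equation}\label{e:taylor}
\Pi=\sum_{j=0}^5\frac1{j!}\,\E\nabla^j(F,\dots,F)+O(\eta^6).
\end{equation}
\end{lemma}

Put $X(s)=X_{s\tau}$ and $Y(s)=Y_{s\tau}$. Let $\Ac_0$ and $S_s$ be the generator and the semigroup of $Y(\cdot)$. For a polynomial $p$, Mehler's formula shows that $S_sp$ is a polynomial of no larger degree, and that the coefficients of $S_sp-\mu(p)$ decay exponentially. Hence $\Rc p=\int_0^\infty(S_sp-\mu(p))\,ds$ is a polynomial, and
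\begin{equation}\label{e:poisson}
\Ac_0\Rc p=\mu(p)-p,\qquad\mu(\Rc p)=0 .
\end{equation}

We call an equation $dX=\hat b(X,Y)\,dt+\hat\sigma(X,Y)\,dW$, coupled with \eqref{e:OU}, \emph{admissible} if:
\begin{itemize}
\item $\hat b,\hat\sigma$ are polynomials in $y$ of bounded degree, with coefficients in $\Gc$ uniformly;
\item $|\hat b-b|+|\hat\sigma|$ is bounded by a fixed polynomial in $y$, and vanishes for $\nrm x\ge2R$.
\end{itemize}
Such an equation has a unique strong solution. It is global, since by uniqueness it cannot leave $\{\nrm x\le2R\}$. Let $\Ac$ be the generator of $(X(\cdot),Y(\cdot))$. Then $\Ac-\Ac_0=O(\sqrt\tau)$, and $\Ac=O(\tau)$ on functions of $x$ alone.

\begin{theorem}\label{t:approx}
Let $(X,Y)$ solve an admissible equation.
\begin{enumerate}
\item All moments of $w(X_t)$ are bounded, uniformly in $\eta$ and $t\le T$.
\item If $p$ is a polynomial with $\mu(p)=0$ and $\varphi$ is moderate, then for $0\le s\le K$,
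\begin{equation}\label{e:decor}
\E[p(Y(s))\varphi(X(s))]=\int_0^s\E\bigl[(\Ac-\Ac_0)(\varphi\,S_rp)(X(s-r),Y(s-r))\bigr]\,dr ,
\end{equation}
and this quantity is $O(\sqrt\tau)$.
\item Let $\delta\ge\tau^3$. Let $\ell=O(\tau)$ and $\Lambda=O(1)$ be differential operators in $x$, with $\ell$ independent of $y$, $\Lambda$ polynomial in $y$, and $\mu(\Lambda)=1$. Suppose that, on functions of $x$,
\[
\Ac\Lambda=\Lambda\ell+O(\tau\delta),\qquad\Pi=1+\ell+\tfrac12\ell^2+\tfrac16\ell^3+O(\tau\delta).
\]
Then $\E(\Lambda\varphi)(X(k),Y(k))=\E\varphi(x_k)+O(\delta)$ for every $\varphi\in\Gc$, uniformly in $k\le K$.
\end{enumerate}
\end{theorem}

The lemma and the theorem are proved in Section \ref{as:approx}.

\subsection{Regular equations}

\begin{proof}[Proof of Theorem \ref{t:upper}]
By \eqref{e:bounds}, equation \eqref{e:white} is admissible, with no variable $y$. Take $\Lambda=1$ and
\[
\ell=\Ac=\tau b-\tfrac12\tau^2\nabla_bb+\tfrac12\eta^2\,\E\nabla^2(N,N).
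\]
Both $\tau^3$ and $\eta^4$ are at most $\tau\eta^2$. Therefore $\ell^2=\tau^2(\nabla_bb+\nabla^2(b,b))+O(\tau\eta^2)$ and $\ell^3=O(\tau\eta^2)$. By \eqref{e:taylor},
\[
\Pi-\bigl(1+\ell+\tfrac12\ell^2+\tfrac16\ell^3\bigr)=\tfrac16\eta^3\,\E\nabla^3(N,N,N)+O(\tau\eta^2).
\]
Since $N=\sum\sigma_i\zeta^i+O(\varrho)$, the right side is $O(\kappa\eta^3+\tau\eta^2)$. Apply Theorem \ref{t:approx}(3).
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:barrier}]
Let $\xi$ be the $i$-th coordinate. In this proof $z$ stands for $\theta^i$ (RMSprop) or $m^i$ (Adam), and $u$ for $u^i$. Let $\varphi$ be one of
\[
\varphi_1=(z-z_0)^3,\qquad\varphi_2=(z-z_0)^2(u-u_0).
\]
Fix $\varepsilon\in(0,1)$ and an integer $J>3/\varepsilon$.

By repeated use of It\^o's formula, every derivative of $t\mapsto\E\varphi(X_t)$ is bounded uniformly in $\eta$. The first derivative vanishes at $0$, because $\nabla\varphi$ and $\nabla^2\varphi$ vanish at $x_0$. So $\E\varphi(X_t)=p_1(t)+O(t^{J+1})$ for a polynomial $p_1$ of degree at most $J$ with $p_1'(0)=0$.

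Let $\Pi_0$ be the transition operator without cut-off. Since $\E N=0$ and $\eta^2\le\tau$, Taylor's formula shows that $(\Pi_0-1)/\tau$ preserves the property of being in $\Gc$ uniformly. By Lemma \ref{l:chain}, the forward differences of order $J+1$ of $k\mapsto\E\varphi(x_k)$ are therefore $O(\tau^{J+1})$. Newton's interpolation formula gives $\E\varphi(x_k)=p_2(k\tau)+O((k\tau)^{J+1})$, where $p_2$ has degree at most $J$ and interpolates the values at $k=0,\dots,J$.

Put $H=\tau\lceil\tau^{\varepsilon-1}\rceil$. By hypothesis, $p_1-p_2$ is $O(\tau^\alpha+H^{J+1})$ at the points $0,H,\dots,JH$. By Lagrange's formula,
\begin{equation}\label{e:slope}
|p_2'(0)|\le C(\tau^{\alpha-\varepsilon}+\tau^3).
\end{equation}

It remains to compute $p_2'(0)$. For $k\le J$ we have $x_k-x_0=O(\eta)$ in every $L^p$. Freezing the coefficients at $x_0$, we obtain, in every $L^p$,
\[
z_k-z_0=\eta\sum_{l<k}A_l+O(\eta^2),\qquad u_k-u_0=\tau\sum_{l<k}B_l+O(\tau\eta).
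\]
The pairs $(A_l,B_l)$ are independent. Up to bounded deterministic shifts, they have the law of $(\lambda\xi,\lambda_2(\varrho\,\partial_if(\theta_0)+\xi)^2)$, where $\lambda=-P^i(x_0)$ for RMSprop and $\lambda=\lambda_1$ for Adam. A third mixed moment of a sum of $k$ independent copies of a vector is a cubic polynomial in $k$, whose linear coefficient is the joint third cumulant. Hence
\[
\tau p_2'(0)=
\begin{cases}
\eta^3\bigl(\lambda^3\,\E\xi^3+O(\eta)\bigr)&\text{for }\varphi_1,\\
\tau\eta^2\bigl(\lambda^2\lambda_2[\var(\xi^2)+2\varrho\,\partial_if(\theta_0)\E\xi^3]+O(\eta)\bigr)&\text{for }\varphi_2 .
\end{cases}
\]
Compare with \eqref{e:slope}, where $\varepsilon$ is arbitrary. If $\E\xi^3\ne0$, the first line gives $\alpha\le(2-c)/(1+c)\le2/(1+c)$. If $\E\xi^3=0$ and $\var(\xi^2)>0$, the second gives $\alpha\le2/(1+c)$.
\end{proof}

\subsection{The explicit order-2 equation}

\begin{proof}[Proof of Theorem \ref{t:gauss}]
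Here $\tau=\eta^2$, and \eqref{e:gauss} is admissible by \eqref{e:bounds}. Repeated indices are summed, and $\sigma_{ij}=\nabla_{\sigma_i}\sigma_j$. In \eqref{e:taylor} the terms with prefactor $\eta,\eta^3,\eta^5$ contain only odd moments of order at most five, so they vanish. Thus $\Pi=1+\tau L+\tau^2\Pi_2+O(\tau^3)$, with
\begin{multline*}
\Pi_2=\tfrac12\nabla^2(b,b)+\tfrac12\nabla^3(\sigma_i,\sigma_i,b)+\tfrac18\nabla^4(\sigma_i,\sigma_i,\sigma_j,\sigma_j)\\
+\nabla^2(\nu_{ij},\nu_{ij})+\nabla^3(\sigma_i,\sigma_j,\nu_{ij}).
\end{multline*}
By the Leibniz rule, $L_2:=\Pi_2-\frac12L^2$ equals
\begin{multline*}
-\tfrac12(Lb)\cdot\nabla-\tfrac12\nabla^2(\sigma_j,L\sigma_j+\nabla_{\sigma_j}b)\\
+\nabla^2(\nu_{ij},\nu_{ij})-\tfrac14\nabla^2(\sigma_{ij},\sigma_{ij})+\tfrac12\nabla^3(\sigma_i,\sigma_j,\omega_{ij}).
\end{multline*}
The condition on $\Pi$ in Theorem \ref{t:approx}(3) holds with $\ell=\tau L+\tau^2L_2$ and $\delta=\tau^2$.

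The generator is $\Ac=\sum_{k=0}^5\eta^k\Ac_k+O(\eta^6)$, where $\Ac_0=2\Delta_y-4y\cdot\nabla_y$ and
\begin{align*}
\Ac_1&=2(\sigma_j\cdot\nabla)\partial_{y_j},\qquad\Ac_2=L+2y_i(\omega_{ij}\cdot\nabla)\partial_{y_j},\\
\Ac_3&=y_i\nabla^2(\sigma_j,\omega_{ij})+2(\tilde\sigma_j\cdot\nabla)\partial_{y_j},\qquad\Ac_5=y_i\nabla^2(\omega_{ij},\tilde\sigma_j),\\
\Ac_4&=-\tfrac12(Lb)\cdot\nabla+\nabla^2(\sigma_j,\tilde\sigma_j)+\tfrac12y_iy_l\nabla^2(\omega_{ij},\omega_{lj}).
\end{align*}
Put $\Lambda=1+\eta^3\Lambda_3+\eta^4\Lambda_4+\eta^5\Lambda_5$, with
\begin{gather*}
\Lambda_3=\tfrac14y_i\nabla^2(\sigma_j,\omega_{ij}),\qquad\Lambda_4=\Rc(\Ac_1\Lambda_3+\Ac_4),\\
\Lambda_5=\Rc(\Ac_1\Lambda_4+\Ac_2\Lambda_3+\Ac_5-\Lambda_3L).
\end{gather*}
The last bracket is odd in $y$, hence centred. By \eqref{e:poisson}, $\Ac\Lambda=\Lambda\ell+O(\eta^6)$ holds provided that $\mu(\Ac_1\Lambda_3+\Ac_4)=L_2$. Since $\mu(y_iy_l)=\frac12\delta_{il}$, this mean is
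\begin{multline*}
-\tfrac12(Lb)\cdot\nabla+\nabla^2\bigl(\sigma_j,\tilde\sigma_j+\tfrac12\nabla_{\sigma_i}\omega_{ij}\bigr)\\
+\tfrac12\nabla^2(\sigma_{ij},\omega_{ij})+\tfrac14\nabla^2(\omega_{ij},\omega_{ij})+\tfrac12\nabla^3(\sigma_i,\sigma_j,\omega_{ij}).
\end{multline*}
It equals $L_2$, by the definition of $\tilde\sigma_j$ and because $\omega_{ij}+\sigma_{ij}=2\nu_{ij}$.

Theorem \ref{t:approx}(3) now compares $\E\Lambda\varphi$ with $\E\varphi(x_k)$. By part (2), $\eta^3\E\Lambda_3\varphi=O(\eta^4)$. By part (1) the same bound holds for the two remaining correctors.
\end{proof}

\subsection{Effective equations for arbitrary sampling noise}

We first reduce Theorem \ref{t:main} to a problem that involves only the law of $\chi$.

\begin{lemma}\label{l:split}
The factorisation \eqref{e:split} exists and is unique. The fields $U_0,\dots,U_n$ are in $\Gc$ uniformly, and \eqref{e:main} is admissible for every driver.
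\end{lemma}

\begin{proof}
For a formal vector field $V$ without constant term, the series $\Psi=e^{-V/2}\Phi e^{-V/2}$ has constant term $1$ and is multiplicative: $\Psi(\varphi\varphi')=\Psi\varphi\,\Psi\varphi'$. The same identity holds for $\Psi^k$, and in each degree it is polynomial in $k$. Differentiating at $k=0$ shows that $Z=\log\Psi$ is a derivation, hence a formal vector field. The part of degree $j$ of $Z+V$ involves only the parts of $V$ of degree less than $j$. So the condition $\E Z=0$ determines $V$ recursively.

When the formal variable $\eta$ is set to $0$, the field $Z$ is deterministic and centred, hence zero. Thus $Z$ is divisible by $\eta$. The first steps of the recursion give
\[
Z=\eta N+\cdots,\qquad V=\tau b-\tfrac12\eta^2\,\E\nabla_NN+\cdots .
\]
The omitted monomials in $Z$ have degree at least two. Those in $V$ are $\tau^2$, $\tau\eta$, or of degree at least three, and each is at most $\tau\eta$. Their coefficients are polynomials in the fields and their derivatives. Hence the $U_i$ are in $\Gc$ uniformly.

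On $\{\nrm x\le2R\}$ these coefficients are bounded by powers of $R$, and $\sqrt\tau R^p\le C_p$. Together with \eqref{e:bounds}, this shows that $U_0-b$ is bounded there, as are $\eta\tau^{-1/2}U_i$ and its gradient for $i\ge1$. For $\nrm x>2R$, the operator $\Phi$ is the identity or a time shift, so $V=\tau b$ and $Z=0$.
\end{proof}

Consider the free associative algebra on letters $e_0,e_1,\dots,e_n$. Give $e_0$ weight $2$, and give the \emph{noise letters} $e_1,\dots,e_n$ weight $1$. Let $\Jc$ be the ideal spanned by all words of weight at least six other than $e_0^3$. Words act as differential operators through $e_0\mapsto\tau U_0$ and $e_i\mapsto\eta U_i$. A word with $j_0$ letters $e_0$ and $j_1$ noise letters is $O(\tau^{j_0}\eta^{j_1})$. From $\eta^2\le\tau\le\eta$ we see that
\begin{equation}\label{e:ideal}
\text{every element of $\Jc$ is }O(\tau^2\eta^2).
\end{equation}
Writing $\chi\cdot e=\sum_{i\ge1}\chi_ie_i$, we have modulo $\Jc$
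\[
\ell':=\log\E e^{\chi\cdot e}=\tfrac12\sum_{i\ge1}e_i^2+\ell_3+\ell_4+\ell_5 .
\]
Here $\ell_j$ is a combination of words of $j$ noise letters, and $\ell_3=\frac16\E(\chi\cdot e)^3$ is a symmetric tensor. Put $\ell=e_0+\ell'$. The difference $e^{e_0/2}e^{\ell'}e^{e_0/2}-e^\ell$ consists of products of at least three factors $e_0$ or $\ell'$, not all equal to $e_0$. It therefore lies in $\Jc$, as does $\ell^4$. By \eqref{e:taylor}, \eqref{e:split} and \eqref{e:ideal},
\begin{equation}\label{e:Pi}
\Pi=1+\ell+\tfrac12\ell^2+\tfrac16\ell^3+O(\tau^2\eta^2).
\end{equation}

We turn to the generator of \eqref{e:main}. For a driver, with indices ranging over the noise letters, set
\begin{gather*}
\Gamma=\mu(hh^T),\qquad D_i=\sum_l(h\sfC^T)_{il}\,\partial_{y_l},\qquad\Dc=\sum_ie_iD_i,\\
T_2=e_0+\tfrac12\sum_{i,j}\Gamma_{ij}e_ie_j,\qquad Q=\sum_{i,j}(q_{ij}-\mu(q_{ij}))e_ie_j .
\end{gather*}
On polynomials in $y$ with coefficients in the algebra, the generator acts as
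\[
\Ac=\Ac_0+\Dc+T_2+Q ,
\]
with all letters multiplying on the left. Define
\begin{align*}
T_3&=\mu(\Dc\Rc Q),\qquad T_4=\mu(\Dc\Rc\Dc\Rc Q+Q\,\Rc Q),\\
T_5&=\mu\bigl(\Dc\Rc\Dc\Rc\Dc\Rc Q+\Dc\Rc(Q\,\Rc Q)+Q\,\Rc\Dc\Rc Q\bigr),
\end{align*}
and $\rho_{ijl}(s)=\mu(D_iS_sq_{jl})$. Then $T_3=\sum e_ie_je_l\int_0^\infty\rho_{ijl}$.

We call the driver \emph{tuned} if each $\rho_{ijl}$ is a multiple of $e^{-\pi s}\cos\pi s$. This function is the real part of $e^{-\gamma s}$ with $\gamma=\pi(1-\mathrm i)$. Since $\gamma^2$ is purely imaginary and $e^{-\gamma k}$ is real for integer $k$, the real parts of $\gamma^{-2}$ and $\gamma^{-2}(1-e^{-\gamma k})$ vanish. For a tuned driver this means
\begin{equation}\label{e:tuned}
\int_0^\infty s\,\rho_{ijl}(s)\,ds=0,\qquad\int_0^k\!\int_0^\infty\rho_{ijl}(r+s)\,ds\,dr=0\quad(k=0,1,2,\dots).
\end{equation}

\begin{lemma}\label{l:corr}
For a tuned driver there is $\Lambda=1+\Lambda_2+\dots+\Lambda_5$ such that
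\[
\Ac\Lambda=\Lambda(T_2+T_3+T_4+T_5)\quad\text{modulo }\Jc .
\]
Each $\Lambda_j$ is centred and homogeneous of weight $j$, each of its words has at least two noise letters, and $\Lambda_2=\Rc Q$.
\end{lemma}

\begin{proof}
Put $\Lambda_j=\Rc\Theta_j$, where
\begin{gather*}
\Theta_2=T_2+Q,\qquad\Theta_3=\Dc\Lambda_2,\qquad\Theta_4=\Dc\Lambda_3+Q\Lambda_2+[T_2,\Lambda_2],\\
\Theta_5=\Dc\Lambda_4+Q\Lambda_3+[T_2,\Lambda_3]-\Lambda_2T_3 .
\end{gather*}
In weight $j\in\{2,\dots,5\}$ the claimed identity reads $\Ac_0\Lambda_j+\Theta_j=T_j$, that is, $\mu(\Theta_j)=T_j$. This is immediate for $j\le4$. For $j=5$,
\[
\mu(\Theta_5)-T_5=\mu(\Dc\Rc[T_2,\Lambda_2])=\sum_{i,j,l}e_i[T_2,e_je_l]\int_0^\infty s\,\rho_{ijl}(s)\,ds=0 .
\]
The terms of weight at least six contain noise letters, so they lie in $\Jc$.
\end{proof}

The next lemma is the core of the construction. It says that $T_3,T_4,T_5$ obey no constraint of sign or size.

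\begin{lemma}\label{l:driver}
For $j=3,4,5$ let $\ell_j$ be any combination of words of $j$ noise letters, with $\ell_3$ symmetric. There is a tuned driver with $\Gamma=I$ and $T_j=\ell_j$ for $j=3,4,5$.
\end{lemma}

\begin{proof}
\emph{Step 1: sums and scalings.} The sum of two drivers uses independent Brownian motions, with $y=(y',y'')$, $h=(h'\ h'')$ and $a=a'+a''$. Then $\Dc=\Dc'+\Dc''$ and $Q=Q'+Q''$. The quantities $\Gamma,\rho,T_3,T_4,T_5$ are additive. Indeed $\Dc'$ annihilates functions of $y''$, and conversely. Every remaining mixed term is a sum or integral of products $p'(y')p''(y'')$ in which at least one factor is centred.

For $\varepsilon,\vartheta>0$, replace $(\sfA,\sfC,h,a)$ by $(\sfA/\vartheta,\sfC/\sqrt\vartheta,\varepsilon h,\varepsilon^2a)$. This keeps $\mu$, and multiplies $\Rc,\Dc,Q$ by $\vartheta,\varepsilon/\sqrt\vartheta,\varepsilon^2$ respectively. Hence
\begin{equation}\label{e:scale}
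\Gamma\mapsto\varepsilon^2\Gamma,\qquad T_j\mapsto\varepsilon^j\vartheta^{(j-2)/2}T_j\quad(j=3,4,5).
\end{equation}
The property $\rho=0$ is preserved.

\emph{Step 2: weight three.} Let $v\in\R^n$ and let $k\ge1$ be an integer. In the time variable $s$, take
\begin{gather*}
dY^0=-\tfrac\pi{4k}Y^0\,ds+\sqrt{\tfrac\pi{2k}}\,dW^0,\\
dY^1=-(\tfrac\pi2Y^1+\pi Y^2)\,ds+dW^1,\qquad dY^2=(\pi Y^1-\tfrac\pi2Y^2)\,ds,
\end{gather*}
and a third Brownian motion $W^2$. The variable $Y^0$ is standard Gaussian. Let $H(y_0)$ be the Hermite polynomial of degree $2k$ with $\mu(H^2)=1$. Then $S_sH=e^{-\pi s/2}H$, and the product formula for Hermite polynomials gives $\mu(H^3)=\binom{2k}k^{3/2}$. Choose $a=0$ and $h=H(y_0)\,v\,(0,\ 1,\ 1+y_1)$, so that
\[
D_i=v_iH\partial_{y_1},\qquad q=vv^TH^2(1+y_1+\tfrac12y_1^2).
\]
The process $Y^0$ is reversible and independent of $(Y^1,Y^2)$. Also $\partial_{y_1}S_sy_1=e^{-\pi s/2}\cos\pi s$, while $\partial_{y_1}S_s(y_1^2)$ is odd. Therefore
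\[
\rho_{ijl}(s)=v_iv_jv_l\,\mu(H^3)\,e^{-\pi s}\cos\pi s,\qquad T_3=\frac{\mu(H^3)}{2\pi}(v\cdot e)^3 ,
\]
and $\Gamma=(2+\mu(y_1^2))vv^T\le3vv^T$. As $\mu(H^3)\to\infty$ with $k$, every cube is the $T_3$ of a tuned driver with arbitrarily small $\Gamma$. By polarisation $\ell_3$ is a finite sum of cubes, so the same holds for $\ell_3$.

\emph{Step 3: weights four and five.} Let $\mathcal C_5$ be the set of values of $T_5$ over drivers with $\rho=0$. Let $\mathcal C_4$ be the set of values of $T_4$ over drivers with $\rho=0$ and $T_5=0$. By Step 1 these are convex cones. We show that $\mathcal C_{p+2}$, for $p=2,3$, is the whole span of the words of $p+2$ noise letters. If not, some non-zero linear form $\mathfrak f$ on this span is non-negative on the cone.

Fix a word $e_{i_1}\cdots e_{i_p}e_je_l$ and rates $\alpha_1,\dots,\alpha_p>0$. Take independent $n$-dimensional Brownian motions $W,W'$, and
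\[
dY^r=-\alpha_rY^r\,ds+dW^{i_r},\qquad r=1,\dots,p .
\]
For $I\subset\{1,\dots,p\}$ let $H_I$ be the Wick product of the $y_r$, $r\in I$. It is the coefficient of $\prod_{r\in I}t_r$ in $\exp(t\cdot y-\frac12\mu((t\cdot y)^2))$. The operator $S_s$ acts on this generating function by $t_r\mapsto e^{-\alpha_rs}t_r$. Hence, for $I\neq\emptyset$ and $r\in I$,
\[
\mu(H_I)=0,\qquad\Rc H_I=\Bigl(\sum_{r'\in I}\alpha_{r'}\Bigr)^{-1}H_I,\qquad\partial_{y_r}H_I=H_{I\setminus\{r\}}.
\]
Let $H=H_{\{1,\dots,p\}}$ and let $E$ be the matrix unit with entry $(j,l)$. For real $\delta$ take
\[
h=\bigl(\mathrm{Id}\quad \mathrm{Id}+\delta HE\bigr),\qquad a=\tfrac\delta2H(E-E^T),
\]
where the two blocks of $h$ multiply $dW$ and $dW'$. Then
\[
q=\mathrm{Id}+\delta HE+\tfrac12\delta^2H^2EE^T,\qquad\Dc=\sum_re_{i_r}\partial_{y_r}.
\]
We have $\rho=0$, because $\partial_{y_r}H$ is centred and $H^2$ is even. For $p=2$ the polynomial $q$ is even, so $T_5=0$. The driver thus contributes to $\mathcal C_{p+2}$. Summing over the permutations $\varpi$ of $\{1,\dots,p\}$,
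\[
T_{p+2}=\delta\sum_\varpi\frac{e_{i_{\varpi(1)}}\cdots e_{i_{\varpi(p)}}e_je_l}{\prod_{r=1}^p(\alpha_{\varpi(1)}+\dots+\alpha_{\varpi(r)})}+O(\delta^2).
\]
Since $\delta$ may have either sign, $\mathfrak f$ annihilates the sum for all choices of the rates. The scalar coefficient of the term $\varpi$ is the Laplace transform of the indicator of $\{s_{\varpi(1)}>\dots>s_{\varpi(p)}>0\}$. These sets are disjoint, so the coefficients are linearly independent functions of the rates. Hence $\mathfrak f$ annihilates the chosen word. The word was arbitrary, so $\mathfrak f=0$, a contradiction.

By \eqref{e:scale}, with $\varepsilon$ small and $\varepsilon^j\vartheta^{(j-2)/2}=1$, each element of $\mathcal C_j$ is attained with arbitrarily small $\Gamma$.

\emph{Step 4: assembly.} Take a driver from Step 2 with $T_3=\ell_3$. Add a driver with $\rho=0$ that brings $T_5$ to $\ell_5$. Then add one with $\rho=0$ and $T_5=0$ that brings $T_4$ to $\ell_4$. Neither addition changes $\rho$ or $T_3$. Choose all three with $\Gamma\le\frac14I$, and let $\bar\Gamma$ be the total. Finally add the constant driver $h=(I-\bar\Gamma)^{1/2}$, $a=0$, for which $Q=0$.
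\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
Take the driver of Lemma \ref{l:driver} for the components $\ell_3,\ell_4,\ell_5$ of $\ell'$. It depends only on the law of $\zeta$. Lemma \ref{l:corr} and \eqref{e:ideal} give $\Ac\Lambda=\Lambda\ell+O(\tau^2\eta^2)$. With \eqref{e:Pi}, Theorem \ref{t:approx}(3) yields
\[
\E(\Lambda\varphi)(X(k),Y(k))=\E\varphi(x_k)+O(\tau\eta^2).
\]
It remains to show that each $\E(\Lambda_j\varphi)(X(k),Y(k))$ is $O(\tau\eta^2)$.

For $j=4,5$ the operator $\Lambda_j$ is itself $O(\tau\eta^2)$, since its words have weight at least four and contain at least two noise letters. The operator $\Lambda_3$ is centred and $O(\eta^3)$. By Theorem \ref{t:approx}(2) it contributes $O(\eta^3\sqrt\tau)=O(\tau\eta^2)$.

The function $\Lambda_2\varphi$ is a sum of terms $\eta^2p\,\varphi'$, with $p=\Rc q_{jl}$ and $\varphi'=U_jU_l\varphi$. Since $\Ac-\Ac_0=\Dc+O(\tau)$, formula \eqref{e:decor} gives
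\begin{multline*}
\E[p(Y(k))\varphi'(X(k))]\\
=\eta\sum_i\int_0^k\E\bigl[(D_iS_rp)(Y(k-r))\,(U_i\varphi')(X(k-r))\bigr]\,dr+O(\tau).
\end{multline*}
The coefficients of $D_iS_rp$ decay exponentially in $r$. By Theorem \ref{t:approx}(2), replacing this polynomial by its mean changes the right side by $O(\eta\sqrt\tau)=O(\tau)$. By It\^o's formula, $\E U_i\varphi'(X(k-r))=\E U_i\varphi'(X(k))+O(\tau r)$. We are left with
\[
\eta\sum_i\E[U_i\varphi'(X(k))]\int_0^k\!\int_0^\infty\rho_{ijl}(r+s)\,ds\,dr+O(\tau).
\]
The double integral vanishes by \eqref{e:tuned}. So $\Lambda_2$ also contributes $O(\tau\eta^2)$.
\end{proof}

\subsection{An approximation theorem with correctors}\label{as:approx}

The derivative of $b$ grows linearly, so polynomial weights are not sufficient here. This is the reason for the weight $w$. We use repeatedly that $e^{2R}=\tau^{-2}$, so that events of probability $O(\tau^\infty)$ do not affect the moments of $e^{\nrm x\wedge2R}$.

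\begin{proof}[Proof of Lemma \ref{l:chain}]
\emph{Moments.} Without cut-off, $|b^z|\le C(1+|z|)$ and $\eta|N^z|\le C\sqrt\tau|\zeta|$. The inequalities of Burkholder and Gronwall bound the moments of $z_k$. Those of $u_k$ follow from $|u_k|\le|u_0|+C\tau\sum_{l<k}(1+|\theta_l|^2+|\zeta_l|^2)$.

Let $\bar x_k$ be the chain with cut-off started at $x$, with filtration $(\Fc_k)$. We claim that for every $p$,
\begin{equation}\label{e:wmom}
\E\max_{k\le K}w(\bar x_k)^p\le C_pw(x)^{C_p}.
\end{equation}
We may assume $\nrm x<2R$, since otherwise $\nrm{\bar x_k}$ is constant. By Taylor's formula and \eqref{e:bounds},
\[
\nrm{\bar x_{k+1}}\le(1+C\tau)\nrm{\bar x_k}+d_k+C\tau(1+|\zeta_k|^4),
\]
where $d_k=\eta N(\bar x_k,\zeta_k)\cdot\nabla\nrm{\bar x_k}$ is a martingale difference with $d_k^2\le C\tau(1+|\zeta_k|^4)$. Put $M_k=\sum_{l<k}d_l$ and $\Xi=\tau\sum_{k<K}(1+|\zeta_k|^4)$. Gronwall's lemma gives
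\[
\max_k\nrm{\bar x_k}\le C\bigl(\nrm x+\Xi+\max_kM_k\bigr),
\]
and Burkholder's inequality bounds the polynomial moments of the right side.

For the exponential moments, note that $\Xi-\E\Xi=O(\sqrt\tau)$ in every $L^p$. So $\Xi\le C$ outside an event of probability $O(\tau^\infty)$. As in \cite{BT}, the inequality $e^{r-r^2/2}\le1+r+r^2/2$ shows that
\[
\exp\Bigl(\lambda M_k-\tfrac12\lambda^2\sum_{l<k}\bigl(d_l^2+\E[d_l^2\mid\Fc_l]\bigr)\Bigr)
\]
is a supermartingale for every $\lambda$. Hence $\mathbb P(\max_kM_k\ge r,\ \Xi\le C)\le e^{-\lambda r+C'\lambda^2}$ for all $\lambda,r>0$. This proves \eqref{e:wmom}.

For $x=x_0$, \eqref{e:wmom} shows that $\max_k\nrm{\bar x_k}\le R$ outside an event of probability $O(\tau^\infty)$. Outside this event the two chains coincide. By the Cauchy--Schwarz inequality, $\E\varphi(x_k)=\Pi^k\varphi(x_0)+O(\tau^\infty)$.

\emph{Derivatives.} Let $J_k$ be a derivative of order $j\ge1$ of $\bar x_k$ with respect to $x$, and put $r_k=\nrm{\bar x_k}\wedge2R$. By the chain rule and \eqref{e:bounds}, the increment $\Delta_k=J_{k+1}-J_k$ satisfies
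\[
|\E[\Delta_k\mid\Fc_k]|\le C\tau(r_k|J_k|+H_k),\qquad\E[|\Delta_k|^p\mid\Fc_k]^{1/p}\le C_p\sqrt\tau(|J_k|+H_k).
\]
Here $H_k$ is a polynomial in $r_k$ and in the norms of the derivatives of orders $1,\dots,j-1$, and $H_k=0$ for $j=1$. For even $p$ it follows that
\[
\E[|J_{k+1}|^p\mid\Fc_k]\le(1+C\tau r_k)|J_k|^p+C\tau H_k^p .
\]
With $I_k=C\tau\sum_{l<k}r_l$ we obtain $\E[e^{-I_k}|J_k|^p]\le1+C\max_l\E H_l^p$. By \eqref{e:wmom}, $\E e^{I_k}\le Cw(x)^C$. The Cauchy--Schwarz inequality and induction on $j$ now bound every moment of $J_k$ by $Cw(x)^C$. Differentiating $\Pi^k\varphi(x)=\E\varphi(\bar x_k)$ under the expectation shows that the family is moderate.

\emph{Expansion.} For moderate $\varphi$, the remainder in \eqref{e:taylor} is
\[
\frac1{5!}\,\E\int_0^1(1-s)^5\,\nabla^6\varphi(x+sF)(F,\dots,F)\,ds .
\]
Each of its derivatives is bounded by $C\eta^6w(x)^C\,\E[(1+|\zeta|)^C\sup_sw(x+sF)^C]$. On $\{|\zeta|\le\tau^{-1/4}\}$ we have $|F|\le C$, hence $w(x+sF)\le Cw(x)$. The complement has probability $O(\tau^\infty)$, and there $w(x+sF)\le C\tau^{-2}w(x)(1+|\zeta|^2)$. This proves \eqref{e:taylor}.
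\end{proof}

\begin{proof}[Proof of Theorem \ref{t:approx}]
(1) By It\^o's formula, admissibility and \eqref{e:bounds}, there are a fixed polynomial $p\ge0$ and a continuous martingale $M$ such that
\[
d\nrm{X_t}\le\bigl(C\nrm{X_t}+p(Y_t)\bigr)\,dt+dM_t,\qquad d[M]_t\le p(Y_t)\,dt .
\]
With $\Xi=\int_0^Tp(Y_t)\,dt$, Gronwall's lemma gives $\sup_t\nrm{X_t}\le C(1+\Xi+\sup_tM_t)$. By \eqref{e:poisson},
\[
\Xi-T\mu(p)=\tau\bigl(\Rc p(Y_0)-\Rc p(Y_T)\bigr)+\sqrt\tau\int_0^T\nabla\Rc p(Y_t)\cdot\sfC\,dW_t ,
\]
which is $O(\sqrt\tau)$ in every $L^r$. So $\Xi\le T\mu(p)+1$ outside an event of probability $O(\tau^\infty)$. Where this bound holds, $\sup_tM_t$ has Gaussian tails by the exponential martingale inequality. On the exceptional event we use $w(X_t)\le2R\tau^{-2}$.

(2) Apply It\^o's formula to $s'\mapsto(S_{s-s'}p)(Y(s'))\,\varphi(X(s'))$ on $[0,s]$. The stochastic integrals are martingales by (1). The initial value has mean $\mu(S_sp)\varphi(x_0)=0$, which gives \eqref{e:decor}. The integrand there is $O(\sqrt\tau)$ times a function that decays exponentially in $r$.

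(3) Fix $\bar k\le K$ and put $\varphi_k=\Pi^{\bar k-k}\varphi$. This family is moderate by Lemma \ref{l:chain}. Let $\Ec_s=\sum_{j\le3}(s\ell)^j/j!$. For $s\in[0,1]$,
\[
\Ac\Lambda\Ec_s-\Lambda\,\partial_s\Ec_s=(\Ac\Lambda-\Lambda\ell)\Ec_s+\tfrac16s^3\Lambda\ell^4=O(\tau\delta).
\]
Apply It\^o's formula to $(\Lambda\Ec_{k+1-s}\varphi_{k+1})(X(s),Y(s))$ on $[k,k+1]$. Using (1) and $\Ec_1=\Pi+O(\tau\delta)$, we get
\[
\E(\Lambda\varphi_{k+1})(X(k+1),Y(k+1))=\E(\Lambda\varphi_k)(X(k),Y(k))+O(\tau\delta).
\]
Sum over $k<\bar k$. Since $Y(0)$ has law $\mu$ and $\mu(\Lambda)=1$, the initial term is $\Pi^{\bar k}\varphi(x_0)$. By Lemma \ref{l:chain} it equals $\E\varphi(x_{\bar k})+O(\tau^\infty)$.
\end{proof}

\end{document}
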